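# Dominant Sets and Evolutionary Stability: A Sharp Bound on the Cost of Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Game-theoretic grouping relies on a correspondence between dominant sets and evolutionarily stable strategies (ESS). Torsello, Rota Bulò and Pelillo stated it for asymmetric affinities, assuming that no element outside the group ties with its members. We show that one direction is false already for three elements, and we replace the statement with a quantitative theorem that covers all real affinity matrices and allows ties. The margin by which a set is dominant exceeds the margin by which its equilibrium is evolutionarily stable by at most $\frac4\pi\sum_j \kappa_j/(2j-1)$. Here $\pm\mathrm i\kappa_j$, with $\kappa_1\ge\kappa_2\ge\cdots>0$, are the nonzero eigenvalues of the centered antisymmetric part of the affinities among best replies. For every such spectrum, this is the best bound that does not depend on the number of elements. With $m$ pure best replies, the worst-case margin needed is $(2/\pi+o(1))\kappa_1\ln m$, both for evolutionary stability and for stability under the replicator dynamics.

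## 1. Introduction

Dominant sets, introduced by Pavan and Pelillo [13], describe a cluster through the signs of recursively defined weights. For symmetric affinities they correspond, degenerate cases aside, to the strict local maximizers of a quadratic form on the simplex. Torsello, Rota Bulò and Pelillo [17] extended the definition to asymmetric affinities and replaced maximizers by the ESS's of a two-player game. Their main result [17, Theorem 2] states that every directed dominant set yields an ESS, and that every ESS with no pure best reply outside its support arises in this way. Later work builds on this correspondence [19]; see [16] for a survey of the area.

The first half of that statement does not hold. Its proof uses a determinant test for definiteness that requires symmetry, and Section 3.1 gives a counterexample. This raises the question of how much stability dominance does guarantee.

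The closest earlier results do not answer it. Evolutionary stability is characterized by definiteness or copositivity of a symmetric matrix [8, 1, 2, 12], and the complexity of deciding whether an ESS exists is known [3]. Dominance, as we shall see, is instead a relative of the P-matrix property [6] and of strict semimonotonicity [5, 18]. For symmetric matrices these two properties coincide with positive definiteness and strict copositivity, respectively [5]. Without symmetry they are weaker, and in population dynamics the P-matrix property is used for uniqueness and exclusion of equilibria [9, 10]. We know of no earlier sharp estimate of the gap.

In this paper we bound that gap by a weighted sum of the eigenvalue moduli of the antisymmetric part, prove that the size-independent form of the bound is optimal for every spectrum, and remove the assumption that there are no ties. The constants are familiar from operator theory. They occur in the work of Macaev, Gohberg and Krein on Volterra operators [7], and in the related matrix inequalities of Kahan [11] and Pokrzywa [15]. Those results rest on a triangular form, which dominance does not provide. Our main step is to construct a substitute: we undo a perturbation of the equilibrium by small transfers between pairs of elements, and extract an ordering of the elements from the transfers.

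## 2. Stability and asymmetry in the grouping game

Let $O=\{1,\dots,n\}$ and let $A=(a_{ij})$ be any real $n\times n$ matrix, where $a_{ij}$ is the payoff of $i$ against $j$. We write a prime for the transpose, $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf 1$ for the all-ones vector and $\mathbf 1_J$ for the indicator of a set $J$. Mixed strategies form the simplex $\Delta$. The support of $x$ is $\sigma(x)$, and $\Omega(x)$ is the set of indices that maximize $(Ax)_i$.

A strategy $x$ is a *Nash equilibrium* if $\sigma(x)\subseteq\Omega(x)$. It is an *ESS* if, in addition, $x'Ay>y'Ay$ for every $y\in\Delta\setminus\{x\}$ supported in $\Omega(x)$.

For $T\subseteq O$, let $Z_T$ be the space of vectors supported in $T$ whose entries sum to zero. Given a Nash equilibrium $x$, put $S=\sigma(x)$, $\Omega=\Omega(x)$, $J=\Omega\setminus S$, $m=|\Omega|$ and
$$C=\{z\in Z_{S\cup J}: z_j\ge0\text{ for all }j\in J\}.$$
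The cone $C$ consists of the nonnegative multiples of the vectors $z=y-x$ with $y\in\Delta$ supported in $\Omega$. For these vectors $z'Ax=0$, so $x'Ay-y'Ay=-z'Az$. Hence $x$ is an ESS if and only if its *stability margin*
$$\mu=\min\{-z'Az: z\in C,\ \|z\|=1\}$$
is positive. When $m=1$ we set $\mu=+\infty$.

To measure asymmetry, let $\Pi$ be the orthogonal projection onto $Z_\Omega$ and put
$$H=\tfrac12(A+A'),\qquad K=\tfrac12\Pi(A-A')\Pi .$$
Write the nonzero eigenvalues of $K$, with multiplicity, as $\pm\mathrm i\kappa_1,\dots,\pm\mathrm i\kappa_r$, where $\kappa_1\ge\dots\ge\kappa_r>0$ and $2r<m$. We call $\kappa=(\kappa_1,\dots,\kappa_r)$ the *asymmetry spectrum*, and set $\kappa_1=0$ if $K=0$. For positive integers $k\ge2r$ define
$$\Gamma_k=\frac2k\sum_{j=1}^r\kappa_j\cot\frac{(2j-1)\pi}{2k},\qquad
\Gamma_\infty=\frac4\pi\sum_{j=1}^r\frac{\kappa_j}{2j-1}.\tag{1}$$
Since $t\cot t$ decreases from $1$ on $(0,\pi/2)$, the sequence $\Gamma_k$ is nondecreasing with limit $\Gamma_\infty$. Comparing the last sum with an integral gives
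$$\Gamma_m\le\Gamma_\infty\le\tfrac2\pi(\ln m+2)\,\kappa_1.\tag{2}$$

## 3. Characterization of the stable strategies

We begin with directed dominant sets, for which a small example shows what goes wrong. We then allow ties and prove the general result.

### 3.1. Directed dominant sets

For nonempty $T\subseteq O$ and $i\in T$, let $w_T(i)=1$ if $|T|=1$. Otherwise, with $R=T\setminus\{i\}$, let
$$w_T(i)=\sum_{j\in R}\Big(a_{ij}-\frac1{|R|}\sum_{k\in R}a_{kj}\Big)w_R(j).\tag{3}$$
We regard $w_T$ as a vector that vanishes outside $T$, and put $W(T)=\mathbf 1'w_T$. A nonempty set $S$ is *directed dominant* if $W(T)>0$ for all nonempty $T\subseteq S$, $w_S(i)>0$ for $i\in S$, and $w_{S\cup\{j\}}(j)<0$ for $j\notin S$. Whenever $W(S)\ne0$ we write $x^S=w_S/W(S)$.

In [17] the average in (3) is printed over row $j$ instead of column $j$. The column average is the one that yields the determinant identities on which that paper relies. We give a counterexample for each reading below.

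Parts (a) and (b) of the next lemma are a form of those identities [13, 17]. An empty determinant equals $1$.

**Lemma 1.** *Let $T\neq\emptyset$, and let the columns of $Q$ be an orthonormal basis of $Z_T$.*

*(a) $Aw_T$ is constant on $T$, and $w_{T\cup\{j\}}(j)=(Aw_T)_j-(Aw_T)_i$ for $i\in T$ and $j\notin T$.*

*(b) $W(T)=|T|\det(-Q'AQ)$. If $W(T)\ne0$, then $x^T$ is the only vector $y$ supported in $T$ with $\mathbf 1'y=1$ and $Ay$ constant on $T$.*

*(c) Replacing $A$ by $A+u\mathbf 1'$ changes $w_T$ by*
$$g_T^u=|T|\,Q\operatorname{adj}(-Q'AQ)\,Q'u\in Z_T,$$
*and $Ag^u_T+W(T)u$ is constant on $T$. If $|T|\ge2$ and $k\in T$, then $g_T^{e_k}(k)=W(T\setminus\{k\})$.*

*Proof.* Put $M=-A$, and let $M_T$ be its principal submatrix on $T$. We show by induction that $w_T=\operatorname{adj}(M_T)\mathbf 1$ on $T$. This identity implies that $Aw_T$ equals $-\det M_T$ on $T$. It is clear for singletons. For $R=T\setminus\{i\}$, the induction hypothesis turns (3) into
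$$w_T(i)=(Aw_R)_i+\det M_R=\det\begin{pmatrix}M_R&\mathbf 1\\ M_{iR}&1\end{pmatrix}=(\operatorname{adj}(M_T)\mathbf 1)_i .$$
This also proves (a).

Evaluating $\mathbf 1'\operatorname{adj}(M_T)\mathbf 1$ in the orthonormal basis formed by $Q$ and $\mathbf 1_T/\sqrt{|T|}$ gives the formula in (b). The difference of two vectors as in (b) has the form $Qv$ with $Q'AQv=0$, which gives uniqueness.

By (b), adding $u\mathbf 1'$ does not change $W(T)$, so $g_T^u\in Z_T$. Applying (a) to both matrices shows that $Ag_T^u+W(T)u$ is constant on $T$. If $W(T)\ne0$, multiplying by $Q'$ and solving gives the formula in (c). Both sides are polynomial in $A$, so the formula always holds. The last assertion is immediate from (3). □

Now consider the weighted directed triangle
$$A=\begin{pmatrix}0&1&0\\0&0&1\\5&0&0\end{pmatrix}.$$
Its three pairs have total weights $1,1,5$, and $w_O=(1,5,5)'$. Thus $O$ is directed dominant. However, $z=(1,-2,1)'$ satisfies $z'Az=1$, so $x^O$ is not an ESS.

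With the row average as printed in [17], replace the arc weights $1,1,5$ by $2,3,2$. Then $O$ is dominant with weights $(3/2,4,2)'$. Their image under $A$ is $(8,6,3)'$, so the characteristic vector is not even a Nash equilibrium.

### 3.2. Ties and margins

Call a nonempty set $S$ *balanced* if $w_S(i)>0$ for $i\in S$ and $w_{S\cup\{j\}}(j)\le0$ for $j\notin S$. Its *ties* form the set $J=\{j\notin S:w_{S\cup\{j\}}(j)=0\}$. By Lemma 1(a), $x^S$ is then a Nash equilibrium with $\Omega(x^S)=S\cup J$, so the notation of Section 2 applies.

Fix disjoint sets $S\ne\emptyset$ and $J$. Given a real matrix $B$, compute $W(T)$ and $g_T=g_T^{\mathbf 1_J}$ from $B$. Thus $g_T$ is the change in the weights (3) when each element of $J$ receives a unit bonus. We say that $B$ is *cohesive* on $(S,J)$ if the following hold.

* **(C1)** $W(T)>0$ for every nonempty $T\subseteq S$.
* **(C2)** If $T\subseteq S\cup J$ meets $J$, and the numbers $g_T(j)$, $j\in T\cap J$, are all positive or all negative, then $W(T)$ is nonzero and has that same sign.

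Condition (C2) says that when the tied elements of $T$ respond to the bonus in unison, their shares in $x^T$ go up.

A balanced set $S$ with ties $J$ is *weakly dominant* if $A$ is cohesive on $(S,J)$. When $J=\emptyset$, this is exactly directed dominance. The *dominance margin* of a balanced set is
$$\delta=\sup\{\alpha\in\mathbb R: A+\alpha I\text{ is cohesive on }(S,J)\},$$
where $S$ and $J$ stay fixed as $\alpha$ varies. Diagonal shifts are the usual scale parameter for dominant sets [14].

**Theorem 1.** *Let $A$ be any real square matrix.*

*(i) If $x$ is an ESS, then $S=\sigma(x)$ is weakly dominant and $x=x^S$.*

*(ii) For every balanced set $S$, with $m$, $\mu$ and $\kappa$ taken at $x^S$,*
$$\mu\ \le\ \delta\ \le\ \mu+\Gamma_m\ \le\ \mu+\frac4\pi\sum_{j=1}^r\frac{\kappa_j}{2j-1}.\tag{4}$$
*In particular, $x^S$ is an ESS if $\delta>\Gamma_m$, or equivalently if $A+\Gamma_mI$ is cohesive on $(S,J)$.*

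*(iii) The map $S\mapsto x^S$ is a bijection from the balanced sets of $A$ for which $H$ is cohesive on $(S,J)$ onto the ESS's of $A$.*

The main new assertion is (4). Part (iii) expresses the known copositivity criteria [2, 4, 12] in terms of the weights, and we obtain it from the symmetric case of (4).

The proof uses three lemmas. The pair $(S,J)$ in them is arbitrary, and $\Omega=S\cup J$, $m$, $C$ and $\Pi$ are formed from it. Call a nonzero $z\in C$ *self-reinforcing* for $B$ if
$$(Bz)_i\ge(Bz)_j\quad\text{whenever }z_i>0>z_j .$$
Equivalently, there is a number $c$ with $z_i((Bz)_i-c)\ge0$ for all $i$. Summing over $i$ shows that such a vector satisfies
$$z'Bz\ge0.\tag{5}$$

The first lemma adapts to the simplex the sign-reversal test for P-matrices [6] and the minimal-counterexample arguments used for copositive and semimonotone matrices [4, 18].

**Lemma 2.** *$B$ is cohesive on $(S,J)$ if and only if it has no self-reinforcing vector.*

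*Proof.* Suppose (C1) fails at $T$. By Lemma 1(b), $\det(\theta I-Q'BQ)$ vanishes for some $\theta\ge0$. Hence some nonzero $z\in Z_T\subseteq C$ has $Bz-\theta z$ constant on $T$, and this $z$ is self-reinforcing.

Suppose (C2) fails at $T$, with common sign $\varepsilon$. Then $z=\varepsilon g_T$ is a nonzero element of $C$. By Lemma 1(c), on $T$ the vector $Bz$ is a constant plus $-\varepsilon W(T)\mathbf 1_J$, where $-\varepsilon W(T)\ge0$. The negative entries of $z$ lie in $S$, so $z$ is self-reinforcing.

Conversely, choose a self-reinforcing $z$ whose support $T$ is minimal under inclusion. We now restrict all vectors to $T$. Let $D$ be the diagonal matrix of the signs of $z$. Both signs occur, and $D_{jj}=1$ for $j\in T\cap J$. Define
$$L:Z_T\times\mathbb R\to\mathbb R^T,\qquad L(y,b)=B_Ty-b\mathbf 1,$$
and choose $c$ with $DL(z,c)\ge0$. By Lemma 1(b), $L$ is invertible exactly when $W(T)\ne0$. Every $(y,b)$ with $DL(y,b)\ge0$ has the following two properties.

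1. *If $Dy\ge0$, then either $Dy>0$ entrywise or $(y,b)=0$.* Indeed, a nonzero such $y$ is self-reinforcing, so its support is $T$. If $y=0$, then $-bD\mathbf 1\ge0$ forces $b=0$.

2. *If $Dy$ has a negative entry, then $(y,b)$ is a multiple of $(z,c)$ and $L(y,b)=0$.* Take the least $t>0$ at which an entry of $z+ty$ vanishes. Property 1 gives $(z,c)+t(y,b)=0$. Thus the nonnegative vectors $DL(z,c)$ and $tDL(y,b)$ sum to zero, and both vanish.

Assume first that $W(T)\neq0$. If $u\ne0$ and $Du\ge0$, these properties show that the solution of $L(y,b)=u$ has $Dy>0$. Lemma 1(c) gives $g_T^u=-W(T)y$. If $T$ meets $J$, take $u=\mathbf 1_J$. Then every $g_T(j)$ with $j\in T\cap J$ has sign opposite to $W(T)$, so (C2) fails. If $T\subseteq S$, take $u=e_k$ with $z_k>0$. Then $W(T\setminus\{k\})=-W(T)y_k$ with $y_k>0$, so (C1) fails.

Assume now that $W(T)=0$. If $T\subseteq S$, then (C1) fails, so suppose that $T$ meets $J$. A nonzero $(y,b)\in\ker L$ has $y\neq0$, and property 2 applies to it or to its negative. Hence $\ker L$ is spanned by $(z,c)$. It follows that $\operatorname{adj}(-Q'BQ)$ has rank one, with range spanned by $Q'z$ and kernel equal to the range of $Q'BQ$.

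Lemma 1(c) now gives $g_T=\theta z$, where $\theta=0$ only if $L(y,b)=\mathbf 1_J$ has a solution. Subtracting a large multiple of $(z,c)$ from such a solution would contradict property 2. Therefore $\theta\ne0$, and (C2) fails at $T$. □

The next computation is the finite form of a classical one for Volterra operators [7].

**Lemma 3.** *Let $z\in\mathbb R^m$ be a unit vector and let $Y_{kl}=\operatorname{sgn}(k-l)z_kz_l$. List the singular values of $Y$ in nonincreasing order as $\lambda_1,\lambda_1,\lambda_2,\lambda_2,\dots$. Then*
$$\lambda_j\le\frac1m\cot\frac{(2j-1)\pi}{2m}\qquad(1\le j\le m/2),$$
*with equality when all $z_k^2=1/m$.*

*Proof.* Put $p_k=z_k^2$. The principal minors of the matrix $(\operatorname{sgn}(k-l))$ are $0$ in odd order. They are $1$ in even order, by induction on the row expansion of the Pfaffian. Hence
$$\det(tI+Y)=\tfrac12\prod_k(t+p_k)+\tfrac12\prod_k(t-p_k).$$
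For $\lambda>0$, this vanishes at $t=\mathrm i\lambda$ exactly when $\sum_k\arctan(p_k/\lambda)$ is an odd multiple of $\pi/2$.

If $z$ has $q$ nonzero entries, the sum decreases strictly from $q\pi/2$ to $0$. We obtain $\lfloor q/2\rfloor$ pairs of eigenvalues. These are all the nonzero ones, since the rank of $Y$ is even and at most $q$. For $\lambda_j>0$, concavity gives
$$\frac{(2j-1)\pi}2=\sum_k\arctan\frac{p_k}{\lambda_j}\le m\arctan\frac1{m\lambda_j},$$
with equality for uniform $p$. Rearranging proves the claim. □

**Lemma 4.** *Suppose $B$ has no self-reinforcing vector, and compute $\Gamma_m$ from $K=\frac12\Pi(B-B')\Pi$. Then $z'Bz\le\Gamma_m$ for every unit vector $z\in C$.*

*Proof.* Fix $h>0$ and put $y_0=z$. If $y_t\in C$ is nonzero, the hypothesis provides $i,j$ with
$$y_t(i)>0>y_t(j),\qquad (By_t)_i<(By_t)_j .$$
Set
$$h_t=\min\{h,\,y_t(i),\,-y_t(j)\},\qquad d_t=h_t(e_i-e_j),\qquad y_{t+1}=y_t-d_t .$$
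Every coordinate moves monotonically towards zero, so $y_{t+1}\in C$. Each step either reduces the $\ell_1$ norm by $2h$ or makes a coordinate vanish for good. The process therefore reaches $0$ in finitely many steps, with $y_t=\sum_{s\ge t}d_s$ and $2\sum_th_t=\|z\|_1$.

By construction $d_t'By_t<0$. Summing over $t$, and separating the symmetric and antisymmetric parts on $Z_\Omega$, we obtain
$$0>2\sum_{t\le s}d_t'Bd_s=z'Bz+\sum_td_t'Bd_t-\sum_{t,s}\operatorname{sgn}(t-s)\,d_t'Kd_s.\tag{6}$$
The middle term on the right has absolute value at most $2\|B\|\sum_th_t^2\le h\|B\|\|z\|_1$.

To bound the last sum, note that for $z_i\ne0$ the numbers $d_t(i)/z_i$ form a probability distribution on the steps. Draw independent times $\tau_i$ from these distributions, and put $\tau_i=0$ for the other elements of $\Omega$. Add independent uniform variables on $(0,1)$ to obtain times $\tilde\tau_i$. These are almost surely distinct, and the expected sign of each difference is unchanged. Since $K_{ii}=0$, independence gives
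$$\sum_{t,s}\operatorname{sgn}(t-s)\,d_t'Kd_s
=\mathbb E\sum_{i,j\in\Omega}K_{ij}\operatorname{sgn}(\tilde\tau_i-\tilde\tau_j)z_iz_j .$$

After ordering $\Omega$ by these times, the expression under the expectation is $\operatorname{tr}(K'Y)$, with $Y$ as in Lemma 3. Von Neumann's trace inequality bounds this by the sum of the products of the ordered singular values of $K$ and $Y$. That sum is $2\sum_j\kappa_j\lambda_j\le\Gamma_m$. Thus (6) gives $z'Bz<\Gamma_m+h\|B\|\|z\|_1$, and we let $h\to0$. □

*Proof of Theorem 1.* (i) Put $J=\Omega(x)\setminus S$. Since $\mu>0$, (5) and Lemma 2 show that $A$ is cohesive on $(S,J)$. In particular $W(S)>0$, so $x=x^S$ by Lemma 1(b). Lemma 1(a) then shows that $S$ is balanced with ties $J$.

(ii) If $m=1$, both margins are infinite. Otherwise, consider the set of $\alpha$ for which $A+\alpha I$ has a self-reinforcing vector. Such a vector remains self-reinforcing as $\alpha$ increases. The set is also closed: along a convergent sequence of unit witnesses, any strict signs $z_i>0>z_j$ of the limit hold eventually, so the defining inequalities pass to the limit. By Lemma 2,
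$$A+\alpha I\text{ is cohesive on }(S,J)\iff\alpha<\delta.\tag{7}$$
If $\alpha<\mu$, then (5) excludes self-reinforcing vectors for $A+\alpha I$. Hence $\mu\le\delta$. If $\alpha<\delta$, apply Lemma 4 to $A+\alpha I$, which has the same $K$ as $A$. It gives $\alpha-\mu\le\Gamma_m$. This proves (4), and the last assertion follows from (7).

(iii) The proof of (4) and (7) applies to any matrix on the fixed pair $(S,J)$. The matrix $H$ has the same $\mu$ as $A$ and has no antisymmetric part, so its dominance margin is $\mu$. By (7), it is cohesive exactly when $x^S$ is an ESS of $A$. The map is onto by (i), and it is injective because $\sigma(x^S)=S$. □

Theorem 1 shows that only the asymmetry left after centering matters. If $a_{ij}-a_{ji}=u_i-u_j$ on $\Omega$ for some $u$, then $K=0$, and a balanced set is weakly dominant exactly when $x^S$ is an ESS. If $K$ has rank two, a margin greater than $4\kappa_1/\pi$ suffices for groups of any size.

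## 4. Evolving away from a dominant set

Groups are usually extracted by running the replicator dynamics
$$\dot x_i=x_i\big((Ax)_i-x'Ax\big).\tag{8}$$
Every ESS is asymptotically stable under (8), but the converse is false [9]. One might therefore hope that a much smaller margin guarantees dynamic stability. The next result shows that the worst-case leading term is the same. Its example is a long-range variant of the hypercycle [9].

**Theorem 2.** *If $S$ is balanced and $\delta>\frac2\pi(\ln m+2)\kappa_1$, then $x^S$ is asymptotically stable under (8).*

*For every $n\ge21$, there is a nonnegative $n\times n$ matrix with zero diagonal and $\kappa_1=1-2/n$ for which $O$ is directed dominant, $\delta\ge\frac2\pi(\ln n-3)$, and $x^O$ is linearly unstable under (8).*

*Proof.* The first assertion follows from (2) and Theorem 1.

For the second, read indices modulo $n$. Put $b_d=\frac2n\cot\frac{\pi d}n$ for $1\le d\le n/2$, and $b_d=0$ for $n/2<d\le n$. This sequence is nonincreasing. Define
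$$(Bz)_i=\sum_{d=1}^{n-1}b_dz_{i-d},\qquad \alpha=\tfrac2\pi(\ln n-3)>0,\qquad A=B+\alpha(\mathbf 1\mathbf 1'-I).$$

Write a nonzero $z\in Z_O$ as $z_i=f(i)-f(i-1)$, with $f$ periodic and nonconstant. Summation by parts gives
$$(Bz)_i=\sum_{d=1}^{n-1}(b_d-b_{d+1})\big(f(i-1)-f(i-1-d)\big).$$
Choose $i$ with $f(i-1)=\min f<f(i)$, and $j$ with $f(j-1)=\max f>f(j)$. Then $z_i>0>z_j$ and $(Bz)_i\le0\le(Bz)_j$. For $\beta<\alpha$ we have $(A+\beta I)z=Bz-(\alpha-\beta)z$, so $z$ is not self-reinforcing for $A+\beta I$.

By Lemma 2, $A+\beta I$ is cohesive on $(O,\emptyset)$ for all $\beta<\alpha$. The row sums of $A$ are equal, so Lemma 1(b) gives $x^O=\mathbf 1/n$. Hence $O$ is directed dominant and $\delta\ge\alpha$.

The antisymmetric part of $A$ is circulant, with coefficients $\frac1n\cot\frac{\pi d}n$ for $1\le d<n$. It annihilates $\mathbf 1$, so it equals $K$. From
$$\cot t\,\sin2kt=1+2\sum_{l=1}^{k-1}\cos2lt+\cos2kt$$
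we get $\sum_{d=1}^{n-1}\cot\frac{\pi d}n\sin\frac{2\pi kd}n=n-2k$ for $1\le k<n$. The eigenvalues of $K$ on $Z_O$ are therefore $-\mathrm i(1-2k/n)$, and $\kappa_1=1-2/n$.

Since the row and column sums of $A$ are constant, the linearization of (8) at $x^O$ acts on $Z_O$ as $A/n$. On the first Fourier mode its eigenvalue has real part $(\rho-\alpha)/n$, where
$$\rho=\sum_{1\le d\le n/2}b_d\cos\frac{2\pi d}n=\frac2n\sum_{1\le d\le n/2}\Big(\cot\frac{\pi d}n-\sin\frac{2\pi d}n\Big).$$
Monotonicity of the cotangent gives
$$\frac\pi n\sum_{1\le d\le n/2}\cot\frac{\pi d}n\ge\int_{\pi/n}^{\pi/2}\cot t\,dt\ge\ln\frac n\pi .$$
The sum of the sines is $\cot\frac\pi n$ for even $n$ and $\frac12\cot\frac\pi{2n}$ for odd $n$. In both cases it is at most $n/\pi$. Thus $\rho\ge\frac2\pi(\ln n-\ln\pi-1)>\alpha$, and $x^O$ is linearly unstable. □

In terms of $m$ and $\kappa_1$, the worst-case margin is therefore $(\frac2\pi\ln m+O(1))\kappa_1$ for both kinds of stability. In particular, the dynamics can move away from a dominant set whose margin is an arbitrarily large multiple of $\kappa_1$.

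## 5. Worst-case evaluation

It remains to test how (4) depends on the whole spectrum. We start from the triangular matrices that are extremal in the classical inequalities [7], and replace each index by a pair of elements so as to make every total weight positive.

**Theorem 3.** *Let $\kappa_1\ge\dots\ge\kappa_r>0$ with $r\ge1$, let $k\ge2r$, and let $0\le\beta<\Gamma_k$. There is a nonnegative matrix of order $2k$ with zero diagonal for which $O$ is directed dominant, the asymmetry spectrum is $\kappa$, and*
$$\delta>\beta,\qquad\mu\le0 .$$
*Consequently, for each spectrum, $\Gamma_\infty$ is the least number $\Gamma$ such that $\delta>\Gamma$ implies evolutionary stability for groups of every size.*

*Proof.* Let $Y$ be the $k\times k$ matrix with $Y_{pq}=\operatorname{sgn}(p-q)/k$. By the real normal form of an antisymmetric matrix and Lemma 3,
$$Y=\sum_{j\le k/2}\lambda_j(u_jv_j'-v_ju_j'),\qquad\lambda_j=\frac1k\cot\frac{(2j-1)\pi}{2k},$$
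where the vectors $u_j,v_j$ are orthonormal. Put $K_0=\sum_{j\le r}\kappa_j(u_jv_j'-v_ju_j')$, and let $N$ be twice its strictly lower triangular part. Then
$$\tfrac12(N-N')=K_0,\qquad \tfrac1k\mathbf 1'N\mathbf 1=\operatorname{tr}(K_0'Y)=\Gamma_k.\tag{9}$$

Split $O$ into $k$ pairs $\{p^+,p^-\}$. Let $F$ have columns $f_p=(e_{p^+}-e_{p^-})/\sqrt2$. Let $G_{ij}=1$ if $i$ and $j$ lie in the same pair, including $i=j$, and $G_{ij}=0$ otherwise. Define
$$A=FNF'+t(\mathbf 1\mathbf 1'-G)+\Gamma_k(\mathbf 1\mathbf 1'-I).$$
This matrix has zero diagonal and equal row sums, and it is nonnegative for large $t$. Its antisymmetric part $FK_0F'$ annihilates $\mathbf 1$ and has the prescribed spectrum.

For nonempty $T\subseteq O$, with $Q$ as in Lemma 1,
$$-Q'(A+\beta I)Q=Q'\big((\Gamma_k-\beta)I-FNF'\big)Q+t\,Q'GQ .$$
The matrix $Q'GQ$ is positive semidefinite. Its kernel corresponds to the span of the $f_p$ with $p\in P$, where $P$ indexes the pairs contained in $T$. Expand the determinant in an orthonormal eigenbasis of $Q'GQ$. The coefficient of the highest possible power of $t$ is the product of the positive eigenvalues of $Q'GQ$, multiplied by
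$$\det\big((\Gamma_k-\beta)I-N_P\big)=(\Gamma_k-\beta)^{|P|}>0.$$

There are finitely many sets $T$. For large $t$, all total weights of $A+\beta I$ are therefore positive, so $A+\beta I$ is cohesive on $(O,\emptyset)$. By (7), $\delta>\beta\ge0$ and $A$ is cohesive too. Lemma 1(b) gives $x^O=\mathbf 1/(2k)$, so $O$ is directed dominant.

Finally, $z=F\mathbf 1/\sqrt k$ is a unit vector in $Z_O$ with $Gz=0$. By (9), $z'Az=\Gamma_k-\Gamma_k=0$, so $\mu\le0$. Letting $\beta\to\Gamma_k$ and $k\to\infty$, and using Theorem 1(ii), proves the last assertion. □

These examples have no ties. The bound $\Gamma_\infty$ is thus optimal already for the directed dominant sets of [17], with nonnegative affinities and no self-loops.

## 6. Conclusions

With asymmetric affinities, dominance is necessary for evolutionary stability once ties are accounted for, but it is not sufficient. It becomes sufficient when its margin exceeds $\frac4\pi\sum_j\kappa_j/(2j-1)$, and no smaller threshold depending only on the asymmetry spectrum works. Asking only for stability under the replicator dynamics does not lower the worst-case leading term $\frac2\pi\kappa_1\ln m$.

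We have not determined the exact threshold when both the spectrum and the number of best replies are prescribed. For even $m\ge4r$, Theorems 1 and 3 place it between $\Gamma_{m/2}$ and $\Gamma_m$.
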